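# On numerical methods for sparse entropy-linear programming with accuracy exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the relative entropy over the unit simplex of $\mathbb R^n$ under $m\ll n$ affine constraints, each involving at most $s$ variables. The fast gradient method for the regularized dual problem reaches residual $\varepsilon$ in about $(n+sm)/\varepsilon$ operations. For every fixed $\gamma>0$ we give a randomized method that needs about $(n+sm)\varepsilon^{-1/3-\gamma}$ operations, plus a polynomial in $m$. If the dual problem has a solution of norm $R$, the factor $\varepsilon^{-1/3-\gamma}$ can be replaced by $R^{1/3+\gamma}$, and the accuracy then enters only through logarithms. The objective value of the returned point never exceeds the optimal value.

**Keywords:** entropy-linear programming, dual problem, regularization, accelerated proximal method, sparse matrices, randomization.

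## 1. Introduction

This paper concerns the number of arithmetic operations needed to solve an entropy-linear programming (ELP) problem. Gasnikov, Gasnikova, Nesterov and Chernov [1] applied the fast gradient method to the regularized dual problem. Up to a logarithm, their Theorems 1 and 2 give objective error $\varepsilon_f$ and residual $\varepsilon$ in $(n+sm)N_0$ operations, where

$$N_0=\min\left\{\sqrt{L\Delta}/\varepsilon,\ \sqrt{L(\varepsilon_f+R\varepsilon)}/\varepsilon\right\}.$$

Here $L$ is the largest squared norm of a column of the constraint matrix, $R$ is the norm of a dual solution, and $\Delta$ bounds the variation of the objective.

For $\varepsilon_f=0$ and every fixed $\gamma>0$, we prove the bound

$$\tilde O\left((n+sm)\rho^{1/3+\gamma}+m^{C(\gamma)}\right),\qquad \rho=2+\sqrt L\min\{R,1/\varepsilon\}. \tag{1}$$

Since $\rho=O(1+N_0)$, this replaces $N_0$ by essentially its cube root when $n$ is large relative to $m$. Unlike $N_0$, the quantity $\rho$ does not involve $\Delta$, and it stays bounded as $\varepsilon\to0$ when $R$ is finite.

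The estimates of [1] have been developed in several ways. A primal-dual method removes the logarithm [2]. Accelerated coordinate methods for sparse ELP are studied in [3], where the bounds are still linear in the dual radius.

Smaller exponents are known for closely related problems: minimization of the log-sum-exp function, and $\ell_2$–$\ell_1$ matrix games with accuracy $1/\rho$. Ball acceleration [4] needs $\tilde O(\rho^{2/3})$ linear system solves. For games, $\tilde O(\rho^{2/3})$ matrix–vector products suffice [5], and deterministic methods need about that many [7]. For a matrix with $Z$ nonzeros, [6] obtains the running time $\tilde O(Z\rho^{2/3}+\rho^2)$. For evenly sparse matrices, the better of a coordinate method [8] and an interior point method [10] has exponent $1/2$. Section 6 compares these bounds with (1).

Our method avoids most full matrix–vector products. It maintains the exponents of the dual function up to a constant error and samples gradients from them, as in [9]. When $m\ge\rho$, the exponents are updated by sampling rows of the matrix. When $m<\rho$, we rescale the columns so that the mean absolute change of the exponents is bounded. Each step then splits into sparse combinations of $\tilde O(m)$ fixed vectors, whose images are sketched in advance. Borrowed techniques are credited where they are used.

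Section 2 gives an example, and Section 3 states the problem. Section 4 contains the auxiliary results and Section 5 the main theorems. These are discussed in Section 6, and Section 7 concludes.

## 2. An example

Suppose a population consists of $n$ types with prior frequencies $\xi_i$. Each type has $c$ attributes out of a list of $m$, and the frequency $b_j$ of each attribute is observed. By Sanov's theorem, the most likely distribution of types minimizes the entropy relative to $\xi$ subject to $Ax=b$, where $A$ is the incidence matrix.

If the attributes are about equally common among the types, then $s=O(cn/m)$, $L=c$ and $n+sm=O(cn)$. The number of types can be as large as $\binom mc$, so $n$ may be a high power of $m$. This is the setting for which (1) is intended.

## 3. The entropy-linear programming problem

Consider the feasible problem

$$f(x)=\sum_{i=1}^n x_i\ln(x_i/\xi_i)\to\min_{x\in S_n(1),\ Ax=b}. \tag{2}$$

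Here $S_n(1)$ is the unit simplex, $n\ge2$ and $\xi_i>0$. The matrix $A\ne0$ has columns $a_i\in\mathbb R^m$ and at most $s$ nonzeros in each row. Norms without a subscript are Euclidean. Put $L=\max_i\|a_i\|^2$ and $\Delta=\ln(\sum_i\xi_i/\min_i\xi_i)$. Let $x^*$ be the solution and $f^*=f(x^*)$.

**Definition** [1]**.** *A point $x\in S_n(1)$ is an $(\varepsilon_f,\varepsilon)$-solution if $f(x)\le f^*+\varepsilon_f$ and $\|Ax-b\|\le\varepsilon$.*

We assume $\varepsilon\le\sqrt L$. In the proofs we rescale so that $L=1$ and $\sum_i\xi_i=1$. Then $\|b\|\le1$. Define

$$\ell(\lambda)=\ln\sum_i\xi_ie^{\langle a_i,\lambda\rangle},\qquad x_i(\lambda)=\xi_ie^{\langle a_i,\lambda\rangle-\ell(\lambda)},$$

$$g(\lambda)=\ell(\lambda)-\langle b,\lambda\rangle,\qquad g_\delta(\lambda)=g(\lambda)+\tfrac\delta2\|\lambda\|^2.$$

The dual problem is to minimize $g$. Its gradient $\nabla g(\lambda)=Ax(\lambda)-b$ is 1-Lipschitz. From now on $\rho\ge2$ is a parameter, $\delta=\varepsilon/(4\rho)$, and $\lambda_\delta$ is the minimizer of $g_\delta$.

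**Lemma 1 (cf. [1]).** *Suppose that*

$$\|\lambda\|\le2\rho,\qquad \|\nabla g_\delta(\lambda)\|\le\delta\varepsilon/4. \tag{3}$$

*Then $\|Ax(\lambda)-b\|\le3\varepsilon/4$. If $\|Ax(0)-b\|\le\varepsilon$, then $x(0)$ is a $(0,\varepsilon)$-solution. Otherwise $x(\lambda)$ is one.*

**Proof.** We have $\|\nabla g(\lambda)\|\le\delta\varepsilon/4+2\delta\rho\le3\varepsilon/4$. Since $x(\lambda)$ minimizes $f(x)+\langle\lambda,b-Ax\rangle$ over the simplex,

$$f(x(\lambda))-f^*\le\langle\lambda,\nabla g(\lambda)\rangle\le\delta\|\lambda\|(\varepsilon/4-\|\lambda\|). \tag{4}$$

Also $f(x(0))\le f^*$. If $\|\nabla g(0)\|>\varepsilon$, the Lipschitz property gives $\|\lambda\|\ge\varepsilon/4$, so the right side of (4) is nonpositive. ●

**Conventions.** Real arithmetic, elementary functions and random numbers have unit cost. The matrix is stored both by rows and by columns. Let $n_i$ be one plus the number of nonzeros of $a_i$, and put

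$$Z=\sum_in_i\le n+sm,\qquad \pi_i=n_i/Z,\qquad \mathbb Eu_i=\sum_i\pi_iu_i,\qquad d=m+1.$$

Reading the columns in a set $I$ costs $O(Z\pi(I))$.

Fix $\gamma\in(0,1)$. The symbol $\tilde O$ hides powers of $\ln(nm\rho/\varepsilon)$. The letter $P$ denotes a bound of the form $(m\rho\ln(2n/\varepsilon))^{O(1)}$. Its exponent may depend on $\gamma$ and may change from line to line. All such bounds are available to the algorithm, and every procedure is stopped when it exceeds its stated time bound.

"Reliably" means with failure probability at most any prescribed $1/P$. Our procedures make at most $P$ calls to reliable subroutines. The number of calls is fixed before the failure probabilities are chosen, so a union bound applies.

A function is *cheap* if, at points of norm at most $P$, it can be reliably evaluated to any prescribed accuracy $1/P$ in $P$ operations. By sampling and Chebyshev's inequality, $\mathbb Eu_i$ is cheap whenever each $u_i$ has norm at most $P$ and can be computed in $P$ operations.

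**Lemma 2 (known results).** *In (a) and (b), let $u_1,\dots,u_n\in\mathbb R^d$ be nonzero vectors with at most $Z$ nonzeros in total. Each claim in (a) and (b) holds with probability at least $0.99$, and the computations take $\tilde O(Z+d^{O(1)})$ operations.*

*(a) [13] Let $H=\sum_iu_iu_i^T$. One can compute $\tilde H$ with $H/2\preceq\tilde H\preceq2H$, and probabilities $p_i$ with $u_i^TH^+u_i\le O(d)\,p_i$.*

*(b) [14] The $\ell_1$ Lewis weights $l_i>0$ satisfy $l_i^2=u_i^T(\sum_ku_ku_k^T/l_k)^+u_i$ and $\sum_il_i\le d$. One can compute $\tilde l_i\in[l_i,2l_i]$. Draw $N$ indices $i_j$ independently with probabilities $p_i\propto\tilde l_i$, where $N$ is a sufficiently large multiple of $d\ln d$. Then*

$$\frac1N\sum_j\frac{|\langle u_{i_j},h\rangle|}{p_{i_j}}\le2\sum_i|\langle u_i,h\rangle|\quad\text{for all }h.$$

*(c) [15, 16] For each $k\ge1$ one can generate, in $\tilde O(n+k)$ operations, a random matrix $\Pi$ with $\tilde O(k)$ rows and $\tilde O(1)$ nonzeros per column, with the following property. For each fixed $v\in\mathbb R^n$, one reliably obtains from $\Pi v$, in $\tilde O(k)$ operations, a sparse $\tilde v$ with $\|\tilde v-v\|_\infty\le\|v_{-k}\|/\sqrt k$. Here $v_{-k}$ is $v$ without its $k$ entries of largest magnitude.*

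*(d) [17] There is $k=k(\gamma)$ such that a $d^k\times d$ matrix can be multiplied by a $d\times d$ matrix in $O(d^{k+1+\gamma})$ operations. Hence a $B\times d$ by $d\times d$ product costs $O(Bd^{1+\gamma})+P$.*

If $\sum_i\min\{v_i^2,1\}\le B$, then (c) with $k=\lceil B/\eta^2\rceil$ recovers $v$ with error at most $\eta\le1$ in every entry.

## 4. Auxiliary results for the regularized dual problem

We first consider a convex function on $\mathbb R^d$ of the form

$$F(y)=\ln\sum_{i=0}^ne^{\langle c_i,y\rangle+o_i}+G(y). \tag{5}$$

In Lemmas 3–6 we assume the following.

- Each $c_i$ has norm at most $P$. For $i\ge1$ it has at most $n_i$ nonzeros.
- The function $G$ is convex, and its gradient is cheap and $P$-Lipschitz.
- The function $F$ has a minimizer $\hat y$, and we know $y_0$ with $\|y_0\|+\|\hat y-y_0\|=O(\rho)$.

To *solve* (5) means to find, reliably, a point at which $F-F(\hat y)$ and $\|\nabla F\|$ are below any prescribed $1/P$.

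Put $w_i(z)=\langle c_i,z-y_0\rangle$. Let $\omega$ be a $1/P$-strongly convex function with a cheap $P$-Lipschitz gradient. Suppose that its divergence

$$D(z',z)=\omega(z')-\omega(z)-\langle\nabla\omega(z),z'-z\rangle$$

is cheap, and that $D(\hat y,y_0)\le M=\tilde O(1)$. Fix an integer $1\le T\le P$.

A *tracker* receives an accuracy $\eta\le1$ with $1/\eta=\tilde O(1)$, points $z,z'$, and $\theta\in(0,1]$ with $D(z',z)\le\theta^2/T$. In $\tilde O(Z\theta)+P$ operations it reliably returns a sparse vector that approximates, within $\eta$, each of the numbers

$$v_i=\langle c_i,h\rangle\quad(i=1,\dots,n),\qquad h=(z'-z)/(T+1).$$

The tracker may use two facts:

- **(T1)** There is $\bar z$ with $D(\hat y,\bar z)\le M+3$ and $D(z',\bar z)\le M+3$.
- **(T2)** Numbers $\hat w_i$ with $|\hat w_i-w_i(z')|\le T+1$ are available, ordered by magnitude.

The outer iteration in the next lemma is the accelerated Bregman proximal scheme of [9]. Rejection sampling of the gradient comes from [18], and multiscale maintenance of a matrix–vector product from [9, 11].

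**Lemma 3.** *Given a tracker, problem (5) can be solved in $\tilde O(ZT)+P$ operations.*

**Proof.** *Outer iteration.* Choose $\alpha_0=1/P$ with $\alpha_0(F(y_0)-F(\hat y))\le1$. Put $\alpha_{k+1}=(1+1/T)\alpha_k$ and $z_0=y_0$. We make $\bar k=\tilde O(T)$ steps, enough for $\alpha_{\bar k}$ to reach the required polynomial size. At step $k$ define

$$y(z)=\frac{Ty_k+z}{T+1},\qquad z(t)=\arg\min_z\{t\alpha_{k+1}F(y(z))+D(z,z_k)\},\quad 0\le t\le1.$$

Write $\Omega(t)=D(z(t),z_k)$, $\Omega_k=\Omega(1)$, $z^+=z(1)$ and $y^+=y(z^+)$. The optimality condition is

$$(\alpha_k/T)\nabla F(y^+)=\nabla\omega(z_k)-\nabla\omega(z^+).$$

Take its inner product with $z^+-\hat y=(y^+-\hat y)+T(y^+-y_k)$. Convexity and the three-point identity give

$$\alpha_{k+1}(F(y^+)-F(\hat y))+D(\hat y,z^+)+\Omega_k\le\mathcal E_k,$$

where $\mathcal E_k=\alpha_k(F(y_k)-F(\hat y))+D(\hat y,z_k)$.

We compute $z_{k+1}$ within a sufficiently small distance $1/P$ of $z^+$ and set $y_{k+1}=y(z_{k+1})$. Inductively all these points have norm at most $P$, and $\mathcal E_{k+1}+\Omega_k\le\mathcal E_k+1/\bar k$. Thus

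$$\mathcal E_k\le M+2,\qquad \sum_k\Omega_k\le M+2. \tag{6}$$

In particular $F(y_{\bar k})-F(\hat y)\le(M+2)/\alpha_{\bar k}$. Smoothness then bounds the gradient.

*The path $z(t)$.* Put $\phi(z)=\alpha_{k+1}F(y(z))$. For $t<t'$, optimality gives

$$t\phi(z(t'))+\Omega(t')\ge t\phi(z(t))+\Omega(t)+D(z(t'),z(t)),$$

$$t'\phi(z(t))+\Omega(t)\ge t'\phi(z(t'))+\Omega(t').$$

Multiply the second inequality by $t/t'$ and add it to the first:

$$D(z(t'),z(t))\le(1-t/t')(\Omega(t')-\Omega(t)). \tag{7}$$

So $\Omega$ is nondecreasing and $\|z(t)\|\le P$. By strong convexity, $z(t)$ is $P$-Lipschitz in $t$.

Let $r=1/(8\max\{1,\max_i\|c_i\|\})$. Choose a power of two $J\le P$ such that consecutive points $z(j/J)$ are at most $r$ apart. Starting from $\tilde z_0=z_k$, we successively compute approximations $\tilde z_j$ to $z(j/J)$, with a sufficiently small error $1/P\le r$.

Consider a dyadic interval $(j',j]=((q-1)2^l,q2^l]$. Once $\tilde z_j$ is known, use the cheapness of $D$ to find $\theta>0$ with

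$$0\le\theta^2-TD(\tilde z_j,\tilde z_{j'})\le J^{-2}.$$

If $\theta\le1$, call the tracker on this pair with $\eta=1/(2+2\log_2J)$. Otherwise compute the change of all exponents exactly. Either way the cost is $\tilde O(Z\theta)+P$.

For this interval the factor $1-t/t'$ in (7) equals $1/q$. By Cauchy–Schwarz, the values of $\theta$ over all intervals of a given length sum to

$$O\left(1+\sqrt{T\Omega_k(1+\ln J)}\right).$$

By (6) and Cauchy–Schwarz again, their sum over all lengths and all $k$ is $\tilde O(T)$.

*Gradients.* At the start of step $k$, compute the exponents $\langle c_i,y(z_k)\rangle+o_i$ exactly. The binary expansion of $j$ splits $(0,j]$ into at most $1+\log_2J$ dyadic intervals. Adding the vectors returned for these intervals gives numbers $\hat e_i$ within $1/2$ of the exponents at $y(\tilde z_j)$. The exponent with $i=0$ is computed directly.

As $j$ increases, each returned vector is added at most once and subtracted at most once. So, within the cost already counted, we can maintain a tree for sampling $i$ in proportion to $e^{\hat e_i}$.

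We compute $\tilde z_{j+1}$ by gradient descent started at $\tilde z_j$. The condition number is at most $P$. If the gradient errors are a sufficiently small $1/P$, the iterates stay within $2r$ of $z((j+1)/J)$ and reach the required accuracy in $P$ steps.

At all these iterates the true exponents $e_i$ satisfy $|e_i-\hat e_i|\le1$. Draw $i$ from the tree, compute $e_i$, and accept with probability $e^{e_i-\hat e_i-1}\in[e^{-2},1]$. An accepted index has probability proportional to $e^{e_i}$. Averaging $c_i$ over $P$ accepted indices reliably gives the gradient of the first term of (5) to the required accuracy.

Finally, (T1) holds with $\bar z=z_k$. The current numbers $\hat e_i$ are within $1$ of the exponents at $y(\tilde z_{j+1})$, so they determine $w_i(\tilde z_{j+1})$ within $T+1$. Keeping these estimates in a search tree provides (T2). ●

The first tracker uses the $\ell_2$ sampling of [12].

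**Lemma 4.** *Suppose that $\|c_i\|\le1$ for $i\ge1$, and that each coordinate is nonzero in at most $s$ of $c_1,\dots,c_n$. Then (5) can be solved in $\tilde O(Z+Z^{2/3}(s\rho^2)^{1/3})+P$ operations.*

**Proof.** Take $\omega(y)=\|y-y_0\|^2/(2\rho^2)$ and $T=\lceil(s\rho^2/Z)^{1/3}\rceil$. Then $M=O(1)$, and the input of the tracker satisfies

$$\|h\|^2\le2\rho^2\theta^2/T^3\le2Z\theta^2/s.$$

Independently for each nonzero $h_j$, put $\tilde h_j=h_j/p_j$ with probability $p_j=\min\{1,8h_j^2/\eta^2\}$. Set all other entries of $\tilde h$ to zero. Then $\langle c_i,\tilde h\rangle$ has mean $v_i$ and variance at most $\eta^2/8$. Replace $\tilde h$ by zero if it has more than $64\|h\|^2/\eta^2$ nonzeros.

By the inequalities of Chebyshev and Markov, each $v_i$ is estimated within $\eta$ with probability at least $3/4$. All the estimates together cost $O(d+s\|h\|^2/\eta^2)=\tilde O(d+Z\theta^2)$. The entrywise median of $O(\ln(nP))$ trials is therefore a tracker, and Lemma 3 applies. ●

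The second tracker needs a fixed system of vectors in which its inputs have coefficients of small $\ell_1$ norm.

**Lemma 5.** *Let $c_1,\dots,c_n\ne0$. In $\tilde O(Z)+P$ operations, with probability at least $0.9$, one can find numbers $\Lambda_i>0$ with $\mathbb E\Lambda_i=1$ and a matrix $U\in\mathbb R^{N\times d}$, $N=O(d\ln d)$, such that for all $h$ and $q$*

$$\langle c_i,U^+Uh\rangle=\langle c_i,h\rangle,\qquad \|Uh\|_1\le2\sqrt N\,\mathbb E|\langle c_i,h\rangle|,\qquad \mathbb E\frac{\langle c_i,U^+q\rangle^2}{\Lambda_i}\le2\|q\|^2. \tag{8}$$

**Proof.** Apply Lemma 2(b) to $u_i=\pi_ic_i$. Put $\Lambda_i=p_i/\pi_i$, and let the rows of $U$ be $u_{i_j}^T/(p_{i_j}\sqrt N)$. This gives the second property.

The matrix $U^TU$ is an average of $N$ independent matrices $u_iu_i^T/p_i^2$ with mean

$$H=\sum_iu_iu_i^T/p_i=\mathbb E\,c_ic_i^T/\Lambda_i.$$

The equations for the Lewis weights give $u_i^TH^+u_i/p_i^2\le4d$. By the matrix Chernoff bound [19], $U^TU\succeq H/2$ with probability at least $0.99$.

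Hence $\ker U$ is orthogonal to every $c_i$, which is the first property. The third follows from $(U^+q)^THU^+q\le2\|UU^+q\|^2\le2\|q\|^2$. ●

**Lemma 6.** *Suppose that $c_1,\dots,c_n\ne0$ and $\mathbb E|w_i(\hat y)|=\tilde O(1)$. Then (5) can be solved in $\tilde O(Zd^{1/3+\gamma})+P$ operations.*

**Proof.** Take $T=\lceil d^{1/3}\rceil$ and

$$\omega(y)=\mathbb E\chi(w_i(y))+\frac{\|y-y_0\|^2}{2\rho^2},\qquad \chi(t)=(1+|t|)\ln(1+|t|)-|t|.$$

The function $\chi$ is a variant of the hyperbolic entropy [20]. Since $|w_i(\hat y)|\le P$, we have $D(\hat y,y_0)=\omega(\hat y)=\tilde O(1)$.

*Size of a step.* Let $e_i=|w_i(z')-w_i(z)|$, and let $u$ be either $z$ or $z'$. From $\chi''(t)=1/(1+|t|)$ we get

$$D(z',z)\ge\mathbb E\frac{e_i^2}{2(1+|w_i(u)|+e_i)}. \tag{9}$$

Cauchy–Schwarz gives $(\mathbb Ee_i)^2\le2D(z',z)(1+\mathbb E|w_i(u)|+\mathbb Ee_i)$, and so

$$\mathbb Ee_i\le2D(z',z)+\sqrt{2D(z',z)(1+\mathbb E|w_i(u)|)}. \tag{10}$$

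Now consider an input of the tracker. By (T1), we may apply (10) along the chain $y_0,\hat y,\bar z,z'$, which gives $\mathbb E|w_i(z')|=\tilde O(1)$. One more application gives

$$\mathbb E|v_i|=\tilde O(\theta T^{-3/2}). \tag{11}$$

Construct $U$ and $\Lambda_i$ once, by Lemma 5, and sort the $\Lambda_i$. Using (T2), list the set

$$I=\{i:\ |\hat w_i|>2(T+1)/\theta\ \text{ or }\ \Lambda_i>1/\theta\}.$$

Markov's inequality gives $\pi(I)=\tilde O(\theta)$. So we can afford to compute $v_i$ exactly for $i\in I$.

For $x\in\mathbb R^n$ write $[x]=\mathbb E\,\mathbf 1_{i\notin I}\min\{x_i^2,1\}$. The square root of this quantity is subadditive. Outside $I$ we have $|w_i(z')|\le3(T+1)/\theta$. Since $e_i=(T+1)|v_i|$, the corresponding term of (9) is at least

$$\frac{(T+1)\theta v_i^2}{2(4+|v_i|)}\ge\frac{T\theta}{10}\min\{v_i^2,1\}.$$

Therefore

$$[v]\le10\,\theta/T^2. \tag{12}$$

*Splitting a step.* Let $q=Uh$. Since $N=\tilde O(T^3)$, (8) and (11) give $\|q\|_1=\tilde O(\theta)$. Order the entries of $q$ by decreasing magnitude. Let $q^0$ keep the first $k_0=T^2$ entries. For $l\ge1$, let $q^l$ keep the entries with ranks in $(k_l,2k_l]$, where $k_l=2^{l-1}T^2$.

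There are $O(\ln N)$ pieces, and $q^l$ has at most $k_l$ nonzeros. Put $v^l_i=\langle c_i,U^+q^l\rangle$, so that $v=\sum_lv^l$.

For $l\ge1$ we have $\|q^l\|^2\le\|q\|_1^2/k_l$. As $\Lambda_i\le1/\theta$ outside $I$, the last property in (8) gives

$$[v^l]=\tilde O(\theta/k_l). \tag{13}$$

Since $v^0=v-\sum_{l\ge1}v^l$, inequality (12) and subadditivity show that (13) also holds for $l=0$.

Let $\eta'$ be $\eta$ divided by the number of pieces. We have $\pi_i\ge1/Z$. So, by (13), a matrix from Lemma 2(c) with $\tilde O(1+Z\theta/k_l)$ rows recovers the restriction of $v^l$ to the complement of $I$, within $\eta'/3$.

*Preprocessing.* Let $X$ be the matrix with rows $c_1^T,\dots,c_n^T$. For every power of two $k$ up to $\tilde O(1+Z/T^2)$, draw a matrix $\Pi$ from Lemma 2(c) and store $\Pi XU^+$.

Computing $\Pi X$ costs $\tilde O(Z+kd)$. By Lemma 2(d), multiplying it by $U^+$ costs $\tilde O(kd^{1+\gamma})+P$. The total is

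$$\tilde O(Z+Zd^{1+\gamma}/T^2)+P=\tilde O(Zd^{1/3+\gamma})+P.$$

*Answering a query.* For each piece, choose a sketch of the size found above and do the following.

1. Form $\Pi v^l=(\Pi XU^+)q^l$ from at most $k_l$ stored columns. This costs $\tilde O(k_l+Z\theta)$.
2. Compute $U^+q^l$ and the entries $v_i^l$ with $i\in I$. Subtract their contribution from $\Pi v^l$.
3. Decode, and evaluate $v_i^l$ exactly wherever the estimate has magnitude at least $2\eta'/3$. Such indices lie outside $I$ and have $|v_i^l|\ge\eta'/3$. By (13), their $\pi$-measure is $\tilde O(\theta)$.
4. Keep the entries with $|v_i^l|\ge\eta'$.

The total cost is $\tilde O(Z\theta)+P$. The sum of the retained vectors approximates $v$ outside $I$ within $\eta$.

The sketches are reused, so we must check that the queries do not depend on them. We use exact verification, as in [11]. When decoding succeeds, step 4 returns exactly the entries of $v^l$ outside $I$ of magnitude at least $\eta'$, whatever the sketch. An ideal run that is handed these answers is independent of the sketches. Reliably, the sketches succeed on all of its at most $P$ queries, and then the actual run coincides with it.

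Thus we have a tracker whenever the construction of Lemma 5 succeeds. Apply Lemma 3. To make the result reliable, repeat everything $O(\ln P)$ times. Among the outputs that obey the polynomial norm bound, keep the one with the smallest gradient. Each gradient can be estimated to accuracy $1/P$ in $O(Z)+P$ operations. ●

We return to problem (2). For $y=(\lambda,\tau)\in\mathbb R^d$, define the slacks

$$\sigma_i(y)=\tau-\langle a_i,\lambda\rangle-\ln\xi_i.$$

Their gradients $\bar a_i=(-a_i,1)$ satisfy $1\le\|\bar a_i\|^2\le2$. In the rest of this section assume $\|\lambda_\delta\|\le\rho$, and put

$$y^*=(\lambda_\delta,\ell(\lambda_\delta)),\qquad Y=\{(\lambda,\tau):\ \|\lambda\|\le2\rho,\ |\tau|\le2\rho\},$$

$$W=\min\{Z+Z^{2/3}(s\rho^2)^{1/3},\ Zd^{1/3+\gamma}\}.$$

We have $|\ell(\lambda)|\le\|\lambda\|$. Also $\sum_ie^{-\sigma_i(y^*)}=1$, so every $\sigma_i(y^*)$ is nonnegative. Using the first term of $W$ for $m\ge\rho$ and the second for $m<\rho$, we get

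$$W=O((n+sm)\rho^{1/3+\gamma}). \tag{14}$$

The next lemma secures the hypothesis of Lemma 6 by repeatedly rescaling the slacks with a shifted logarithmic barrier (cf. [21]).

**Lemma 7.** *Let $Q\subset Y$ be a closed convex set containing $y^*$. Suppose that, for each point of norm at most $P$, we can find in $P$ operations a point of $Q$ within any prescribed $1/P$ of its projection onto $Q$. Then in $\tilde O(W)+P$ operations we can reliably find $y\in Q$ with $\sigma_i(y)\ge-8$ for all $i$.*

**Proof.** The function $\operatorname{dist}^2(y,Q)$ is convex and has a cheap 2-Lipschitz gradient. We give one method for each term of $W$.

*First method.* Take $y_0=0$ and

$$F(y)=\ln\Big(e^\tau+\sum_i\xi_ie^{\langle a_i,\lambda\rangle}\Big)-\tau+\operatorname{dist}^2(y,Q)=\ln\Big(1+\sum_ie^{-\sigma_i(y)}\Big)+\operatorname{dist}^2(y,Q).$$

Since $F(y^*)=\ln2$, the minimizer is within distance $1$ of $Q$. Lemma 4 applies with $c_i=(a_i,0)$ for $i\ge1$, and gives a point with $F\le1$. This point has slacks at least $-1$ and is within distance $1$ of $Q$. Its approximate projection is the required $y$.

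*Second method.* We construct points $y^k$ of norm $O(\rho)$ such that

$$\sigma_i(y^k)\ge4^{-k}\ \text{ for all }i,\qquad \mathbb E\frac{\sigma_i(y^*)}{\sigma_i(y^k)}\le6. \tag{15}$$

The point $y^0=(0,2\rho)$ satisfies (15), because $\sigma_i(y^*)\le\sigma_i(y^0)$.

Given $y^k$, put $t_i(y)=\sigma_i(y)/\sigma_i(y^k)$ and $\kappa=2(8+\ln n)$. Let $\psi(t)=-\ln(1+t)$ for $t\ge-1/2$, continued to the left by its tangent. Define

$$F(y)=\mathbb E\psi(t_i(y))+(\mathbb Et_i(y)-6)_+^2+\ln\Big(1+\frac1n\sum_ie^{-\kappa t_i(y)}\Big)+\operatorname{dist}^2(y,Q).$$

This has the form (5), with $c_i=-\kappa\bar a_i/\sigma_i(y^k)$. By (15), $F(y^*)\le\ln2$.

Consider any point with $F\le1$, and let $u=\mathbb Et_i$ there. Since $\psi(t)\ge-t$, the first two terms of $F$ sum to at least $-u+(u-6)_+^2\ge-7$. Hence $u\le10$, and each of the last two terms is at most $8$. It follows that

$$t_i\ge-1/2\ \text{ for all }i,\qquad \mathbb E|t_i-1|\le12,\qquad \operatorname{dist}(y,Q)\le3. \tag{16}$$

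In particular, (16) holds at the minimizer of $F$. As $t_i(y^k)=1$, Lemma 6 applies with $y_0=y^k$. It gives $\tilde y$ with

$$F(\tilde y)\le1,\qquad \langle\nabla F(\tilde y),y^*-\tilde y\rangle\ge-1.$$

The last three terms of $F$ are convex and nonnegative, and their sum at $y^*$ is at most $\ln2$. So they contribute at most $\ln2$ to this directional derivative. For the first term this means

$$\mathbb E\frac{1+t_i(y^*)}{1+t_i(\tilde y)}\le2+\ln2\le3.$$

Set $y^{k+1}=(y^k+\tilde y)/2$. Then $\sigma_i(y^{k+1})=\sigma_i(y^k)(1+t_i(\tilde y))/2$, and (15) holds for $k+1$.

Stop at $k=\lceil\log_2(4\rho)\rceil$. Up to this point $4^{-k}\ge1/P$, as the assumptions on (5) require. By (16) and convexity, $\operatorname{dist}(y^k,Q)\le2^{-k}\cdot4\rho+3\le4$. All slacks at $y^k$ are positive, so a point of $Q$ within distance $5$ of $y^k$ has slacks at least $-5\sqrt2>-8$. ●

To obtain logarithmic dependence on $\varepsilon$, we apply Lemma 7 to level sets of a sampled model of the objective. This combines ideas from box-constrained Newton methods [22] and from iterative refinement with sparsification [23].

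**Lemma 8.** *If $\|\lambda_\delta\|\le\rho$, then with probability at least $1/2$ a point satisfying (3) can be found in*

$$\tilde O\left((n+sm)\rho^{1/3+\gamma}+m^{C(\gamma)}\right)$$

*operations.*

**Proof.** Since $\nabla g_\delta$ is 2-Lipschitz, it suffices to minimize $g_\delta$ over $\|\lambda\|\le2\rho$ to accuracy $\zeta=(\delta\varepsilon/8)^2$.

If $\rho>m^6$, the ellipsoid method [24] does this in $\tilde O(Zm^2+m^4)$ operations, which is within the claimed bound. So assume $\rho\le m^6$. Then $P=\tilde O(m^{O(1)})$.

Define

$$\Theta(y)=\sum_ie^{-\sigma_i(y)}+\tau-1-\langle b,\lambda\rangle+\tfrac\delta2\|\lambda\|^2.$$

We have $\Theta(\lambda,\tau)\ge g_\delta(\lambda)$, with equality at $\tau=\ell(\lambda)$. So $y^*$ minimizes $\Theta$.

We start from $\lambda=0$, where the error is at most $2\rho$. Let $y=(\lambda,\ell(\lambda))\in Y$ be the current point, and let $x=x(\lambda)$. Suppose for the moment that we know $\mu\ge\zeta$ with

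$$\mu/2<\Theta(y)-\Theta(y^*)\le\mu. \tag{17}$$

*The model.* For $h=(h_\lambda,h_\tau)$, put $t_i=\langle\bar a_i,h\rangle$. Then

$$\Theta(y+h)-\Theta(y)=\Gamma(h)+\sum_ix_ir(t_i),$$

where $\Gamma(h)=\langle\nabla\Theta(y),h\rangle+\frac\delta2\|h_\lambda\|^2$ and $r(t)=e^{-t}-1+t$.

Let $r_1$ equal $r$ on $[-1,\infty)$, continued to the left by its tangent. It is convex, $0\le r_1\le r$, and $|r_1'(t)|\le e|t|$. Put

$$S(h)=\sum_ix_ir_1(t_i),\qquad H=\sum_ix_i\bar a_i\bar a_i^T.$$

For $h^*=y^*-y$ we have $|t_i|\le6\rho$. Expanding $\Theta$ at $y^*$ gives

$$\mu\ge\sum_ix_i\big(1-e^{-t_i}(1+t_i)\big)\ge\frac1{2e}\sum_ix_i\min\{t_i^2,1\}\ge\frac{\langle Hh^*,h^*\rangle}{200\rho^2}.$$

Apply Lemma 2(a) to the vectors $\sqrt{x_i}\,\bar a_i$, obtaining $\tilde H$ and $p_i$. Let $\tilde S$ be the average of $P$ independent functions $x_ir_1(t_i)/p_i$, with $i$ drawn from $p$.

On the set $\langle\tilde Hh,h\rangle\le800\rho^2\mu$ we have $x_it_i^2/p_i=O(d\rho^2\mu)$. So each sampled function is bounded by $O(d\rho^2\mu)$ there. It is also $O(d\rho^2\mu)$-Lipschitz in the seminorm whose unit ball is this set. Hoeffding's inequality and a net of size $P^d$ show that, with probability at least $0.99$, we have $|\tilde S-S|\le\mu/8$ on the whole set.

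Define

$$Q=\{y+h\in Y:\ \langle\tilde Hh,h\rangle\le800\rho^2\mu,\ \ \Gamma(h)+\tilde S(h)\le-\mu/4\}.$$

At $h^*$ the two left sides are at most $400\rho^2\mu$ and $-3\mu/8$, respectively. Since $\bar a_i^TH^+\bar a_i\ge1/2$, we have $x_i/p_i=O(d)$. So both left sides are $P$-Lipschitz on $Y$, and $Q$ contains a ball of radius $\zeta/P$ about $y^*$.

The inequalities defining $Q$ can be evaluated in $P$ operations. The ellipsoid method therefore supplies the approximate projections needed in Lemma 7. That lemma gives $y+h\in Q$ with all slacks at least $-8$. For this $h$ we have $\Gamma(h)+S(h)\le-\mu/8$.

*The step.* Choose $K\ge8$, $K=\tilde O(1)$, with $ne^{-K}\le\zeta/(48K)$, and put $\nu=1/(3K)$. The values $r(\nu t_i)$ and $r_1(\nu t_i)$ differ only if $t_i<-3K$. In that case $\sigma_i(y)>2K$, so

$$\sigma_i(y+\nu h)\ge(1-\nu)2K-8\nu\ge K,\qquad x_ir(\nu t_i)\le e^{-\sigma_i(y+\nu h)}\le e^{-K}.$$

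The function $\Gamma+S$ is convex and vanishes at zero. Hence

$$\Theta(y+\nu h)-\Theta(y)\le-\nu\mu/8+ne^{-K}\le-\mu/(48K).$$

Since $\mu$ is unknown, a round tries all values $\zeta,2\zeta,4\zeta,\dots$ up to $4\rho$. Among the old $\lambda$ and the resulting candidates of norm at most $2\rho$, it keeps the one with the smallest $g_\delta$.

The error never increases. While it exceeds $\zeta$, one of the values of $\mu$ satisfies (17). With conditional probability at least $1/2$, the round then multiplies the error by at most $1-1/(48K)$. So $O(K\ln(\rho/\zeta))$ rounds suffice with probability at least $1/2$. Their total cost is $\tilde O(W)+P$, and (14) completes the proof. ●

## 5. Main results

In the following statements we undo the normalization, and $\tilde O$ hides powers of $\ln(nm(2+\Delta)\sqrt L/\varepsilon)$. Fix $\gamma\in(0,1)$ and $p\in(0,1/2]$.

Condition (3) can be checked in $O(Z+m)$ operations. So the failure probability in Lemma 8 can be reduced by repetition. We call a group of repetitions *successful* if it produces a point satisfying (3).

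**Theorem 1.** *With probability at least $1-p$, a $(0,\varepsilon)$-solution of (2) can be found in*

$$\tilde O\left(\left[(n+sm)\left(\sqrt L/\varepsilon\right)^{1/3+\gamma}+m^{C(\gamma)}\right]\ln(1/p)\right)$$

*arithmetic operations. The dual problem need not have a solution.*

**Proof.** If $\|Ax(0)-b\|\le\varepsilon$, return $x(0)$. Otherwise put $\rho=64\ln n/\varepsilon$.

For $\beta\in[0,1]$, consider the problem whose prior is proportional to $(\xi_i^\beta)$. Up to a constant, its objective is

$$f_\beta(x)=\beta f(x)+(1-\beta)\sum_ix_i\ln x_i.$$

Let $\lambda_\delta^\beta$ be its regularized dual solution.

For $\beta=0$, weak duality bounds the dual function below by $-\ln n$, and its value at zero is $0$. Hence $\|\lambda_\delta^0\|^2\le2\ln n/\delta=\rho^2/8$.

The derivative of the dual gradient with respect to $\beta$ is the covariance of $a_i$ and $\ln\xi_i$ under the corresponding primal point. Its norm is at most $\Delta$. By strong convexity, $\lambda_\delta^\beta$ is $(\Delta/\delta)$-Lipschitz in $\beta$.

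Apply Lemma 8, with repetitions, for $\beta=1$. If it is successful, Lemma 1 finishes the proof. Otherwise bisect the interval $[0,1]$, applying Lemma 8 at each midpoint:

- If the run is unsuccessful, the midpoint becomes the right endpoint.
- If it returns $\lambda$ with $\|\lambda\|<\rho/2$, the midpoint becomes the left endpoint.
- If it returns $\lambda$ with $\|\lambda\|\ge\rho/2$, stop.

We allow $O(\ln(2+\Delta/\varepsilon))$ bisections. Choose the number of repetitions so that, with probability at least $1-p$, every run with $\|\lambda_\delta^\beta\|\le\rho$ is successful.

By (3), a returned point is within $\varepsilon/4$ of $\lambda_\delta^\beta$. So $\|\lambda_\delta^\beta\|\le3\rho/4$ at the left endpoint, while $\|\lambda_\delta^\beta\|>\rho$ at the right endpoint. The interval therefore always has length at least $\delta\rho/(4\Delta)=\varepsilon/(16\Delta)$, and the search stops within the allowed number of steps.

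At termination, let $x$ be the primal point corresponding to $\lambda$ for this value $\beta>0$. By Lemma 1, $\|Ax-b\|\le\varepsilon$. Inequality (4), applied to $f_\beta$, gives

$$\beta(f(x)-f^*)\le\ln n+\delta\|\lambda\|(\varepsilon/4-\|\lambda\|)\le\ln n+\varepsilon^2/8-4\ln n<0.$$

So $x$ is a $(0,\varepsilon)$-solution. ●

When the dual solution is of moderate size, the power of $\varepsilon$ disappears.

**Theorem 2.** *Suppose the dual problem has a solution of norm $R$. Without knowledge of $R$, and with probability at least $1-p$, a $(0,\varepsilon)$-solution of (2) can be found in*

$$\tilde O\left(\left[(n+sm)\left(2+\sqrt L\min\{R,1/\varepsilon\}\right)^{1/3+\gamma}+m^{C(\gamma)}\right]\ln(1/p)\right)$$

*arithmetic operations.*

**Proof.** Let $\lambda^*$ be that solution. The inequalities $g_\delta(\lambda_\delta)\le g_\delta(\lambda^*)$ and $g(\lambda^*)\le g(\lambda_\delta)$ give $\|\lambda_\delta\|\le R$ for every $\delta$.

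Test $x(0)$. Then use restarts as in [1]: apply Lemma 8 with $\rho=2,4,8,\dots$, making $\lceil\log_2(2/p)\rceil$ attempts for each value. Stop at the first success. By Lemma 1 it gives a $(0,\varepsilon)$-solution. If $\rho$ exceeds $2/\varepsilon$, switch to Theorem 1 with failure probability $p/2$.

With probability at least $1-p/2$, the restarts go no further than the first $\rho\ge R$. There are $O(\ln(2/\varepsilon))$ restarts, and summing their costs gives the bound. ●

In both theorems randomness affects only whether the method finishes within the stated time. Any point that it returns is a $(0,\varepsilon)$-solution.

## 6. Discussion of the main results

Suppose $n\ge m^{C(\gamma)}$, so that the additive term can be dropped. Up to logarithms, Theorem 1 replaces the factor $\sqrt{L\Delta}/\varepsilon$ of [1, Theorem 1] by $(\sqrt L/\varepsilon)^{1/3+\gamma}$. Theorem 2 replaces the factor $\sqrt{LR/\varepsilon}$ of [1, Theorem 2] by at most $(2+\sqrt LR)^{1/3+\gamma}$. Removing the power of $\Delta$ matters for priors of the form $\xi_i\propto e^{-\alpha t_i}$ with large $\alpha$, which occur in transport models.

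To compare with later work, take the example of Section 2 with $c=\tilde O(1)$ and $n$ large relative to $m$ and $\rho$. The table shows the cost divided by $n$, without logarithms and terms independent of $n$. Several entries were proved for games or linear programs. We list them as if they carried over to ELP without loss.

| Method | Cost divided by $n$ |
|---|---|
| Fast gradient methods [1, 2] | $N_0\gtrsim\rho$ |
| Ball acceleration [4, 6] | $\rho^{2/3}$ |
| Ball acceleration with sketches [9] | $m+(m\rho)^{2/3}$ |
| Coordinate method for games [8] | $1+\rho/\sqrt m$ |
| Interior point method [10] | $\sqrt m$ |
| Interior point method [11] | $m$ |
| This paper | $\rho^{1/3+\gamma}$ |

At $m=\rho$ the best earlier entry is $\rho^{1/2}$. The lower bound of [7] does not apply to our method, which reads individual rows and columns of the matrix.

We have kept the unit of cost $n+sm$ used in [1]. If the rows have very different numbers of nonzeros, this unit can be much larger than $Z$. The proofs lose only the sixth root of the ratio, because

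$$W=O\left(Z^{5/6}(n+sm)^{1/6}\rho^{1/3+\gamma}\right).$$

For $m\le\rho^2$ this follows by taking the geometric mean of $Z^{2/3}(s\rho^2)^{1/3}$ and $Zd^{1/3+\gamma}$. For $m>\rho^2$ it follows from the first term of $W$ and $s\le Z$. So both theorems remain true with $Z^{5/6}(n+sm)^{1/6}$ in place of $n+sm$.

## 7. Concluding remarks

The results are asymptotic. The exponent $C(\gamma)$ is large, we have not optimized it, and it grows as $\gamma\to0$. When $n$ is comparable with $m$, the theorems do not improve on known methods. The parameter $\gamma$ comes only from the rectangular matrix multiplication in Lemma 6. We have assumed exact arithmetic and have made no numerical experiments.

We do not know whether the exponent $1/3$ is optimal. We also do not know whether it can be attained with the unit of cost $Z$ for every pattern of nonzeros.
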